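\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\DPR}{\mathrm{DPR}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\thetaPO}{\theta_{\mathrm{PO}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Characterizing the Weak Convexity Assumptions\\ under which the Performative Risk Can Be Optimized}
\author{Claude}
\date{Autonomous unpublished manuscript}

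\begin{document}
\maketitle

\begin{abstract}
A deployed model can change the distribution of the data on which it is scored. The resulting objective, the performative risk ($\PR$), is seen only through samples and need be neither convex nor smooth. Earlier work proposed replacing convexity by weaker conditions, such as weak strong convexity, the restricted secant inequality (RSI) or the Polyak--\L{}ojasiewicz inequality (PL). We determine which conditions of this kind suffice. Our result covers every pointwise first-order relaxation of strong convexity that is preserved when the landscape becomes steeper. Under the standard sensitivity assumption, the sample complexity is governed by one number $\omega$: the least value of $\ip{\nabla\PR(\theta)}{\theta-\thetaPO}$ that the condition permits at a $\delta$-suboptimal model. If this number is positive at every accuracy, a single algorithm succeeds with $\mathrm{poly}(d)/\omega^2$ samples, up to logarithms. Conversely, after a constant change in the Lipschitz constant and the accuracy, every algorithm needs $\min\{e^{cd},cd/\omega^2\}$ samples. In high dimension, weak strong convexity therefore costs $\delta^{-2}$, RSI costs $\delta^{-4}$, and PL does not help, either alone or added to another condition. The boundary between polynomial and exponential complexity is the same for arbitrary sets of optima.
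\end{abstract}

\section{Introduction}

Borrowers adapt to credit scores and drivers adapt to traffic forecasts. In such settings a model $\theta$ is evaluated on a distribution $\D(\theta)$ that it has itself produced. Perdomo et al.~\cite{perdomo} formalized this as \emph{performative prediction}, whose objective is the performative risk
\[
\PR(\theta):=\E_{z\sim\D(\theta)}\,\ell(z;\theta),\qquad \theta\in\Theta\subset\R^d .
\]
The two roles of $\theta$ are separated by the decoupled risk
\[
\DPR(\theta_1,\theta_2):=\E_{z\sim\D(\theta_1)}\,\ell(z;\theta_2).
\]
The learner knows $\ell$ but not $\D$. It cannot compute $\nabla\PR$, and choosing a convex loss does not make $\PR$ convex.

Miller et al.~\cite{miller} found assumptions under which $\PR$ is convex. Zhao~\cite{zhao} then proposed to work with the weaker conditions that are known to suffice for gradient descent. That paper studies weak strong convexity and RSI, conjectures that methods designed for RSI carry over to $\PR$, and singles out PL as the next case to understand. There are many such conditions, and their usual guarantees rely on gradient access and smoothness, neither of which the learner has. Rather than treat them one at a time, we ask:
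\begin{center}
\emph{Which relaxations of convexity let a learner find a performative optimum, and at what cost?}
\end{center}
In Section~\ref{sec:main} we define a general family of relaxations and attach a number, the \emph{margin}, to each. We prove upper and lower bounds on the sample complexity with the same dependence on the margin (Theorem~\ref{thm:main}). In Section~\ref{sec:when} we deduce a dichotomy between polynomial and exponential complexity that allows arbitrary sets of optima, and we read off the rates for the standard conditions. We also show that PL becomes useful again under the mixture dominance assumption of~\cite{miller}.

\section{Background}

Throughout, $\Theta$ is the Euclidean unit ball in $\R^d$ with $d\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\widetilde O$ hides logarithmic factors. We make no attempt to optimize constants.

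\subsection{Solution concepts}

\paragraph{Stability.} A model is performatively stable if it minimizes the risk on the distribution it induces. Retraining finds such a model when performative effects are weak~\cite{perdomo}. Recent work has established hardness results for stable points~\cite{anagnostides} and efficient algorithms for stable mixtures~\cite{farina}. A stable model may still have a large performative risk~\cite{miller}.

\paragraph{Optimality.} A performative optimum $\thetaPO$ is a minimizer of $\PR$ over $\Theta$. We write $\PR^*$ for the minimum and call $\theta$ \emph{$\delta$-optimal} if $\PR(\theta)-\PR^*\le\delta$. In each round the learner deploys a model $\theta$ and receives one fresh sample from $\D(\theta)$. Existing guarantees in this model typically assume that $\PR$ is convex~\cite{miller,izzo,leezrnic}, assume smoothness and aim for stationary points~\cite{hamaguchi}, or explore globally at a cost that can be exponential in $d$~\cite{jagadeesan}.

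\paragraph{Optimization from function values.} Each sample gives a noisy value of $\PR$. For convex objectives $\mathrm{poly}(d)/\delta^2$ such values suffice; see~\cite{bakhtiari,rajaraman} for recent bounds on the polynomial. For PL objectives, polynomial guarantees are known under smoothness bounds~\cite{akhavan}.

Two results are closest to ours. Lee and Valiant~\cite{leevaliant} minimize star-convex functions from accurate values, using an ellipsoid method with smoothed gradients. Kornowski and Shamir~\cite{kornowski} show that approaching a nearly stationary point of a Lipschitz function can take exponentially many queries. Their construction already indicates that a large gradient is not enough by itself. We need a lower bound that also respects an arbitrary prescribed alignment between the gradient and the direction of the optimum, and that has the right rate when the alignment is positive.

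\subsection{Assumptions on the loss}

\begin{assumption}[Lipschitzness and noise]\label{as:loss}
The loss $\ell(z;\theta)$ is $L$-Lipschitz in $z$ and $L'$-Lipschitz in $\theta$, and $\mathrm{Var}_{z\sim\D(\theta)}\,\ell(z;\theta)\le1$ for all $\theta\in\Theta$.
\end{assumption}

We do not assume that the loss is convex.

\subsection{Assumptions on the performative shift}

\paragraph{Sensitivity.} Let $W_1$ be the Wasserstein-1 distance. The following is the standard assumption of~\cite{perdomo}. We put no upper limit on $\epsilon$.

\begin{assumption}[Sensitivity]\label{as:sens}
$W_1(\D(\theta),\D(\theta'))\le\epsilon\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
\end{assumption}

By Kantorovich--Rubinstein duality, $\PR$ is then $(L\epsilon+L')$-Lipschitz, hence differentiable almost everywhere. A \emph{$G$-Lipschitz problem} is a pair $(\ell,\D)$ that satisfies Assumptions~\ref{as:loss} and~\ref{as:sens} and whose performative risk is $G$-Lipschitz on $\Theta$. These assumptions give no bound on the curvature of $\PR$.

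\paragraph{Mixture dominance.} The results of~\cite{miller,zhao} also use the following structural assumption. We use it only in Proposition~\ref{prop:mix}.

\begin{assumption}[Mixture dominance]\label{as:mix}
$\DPR(\cdot,\theta)$ is convex for every $\theta\in\Theta$.
\end{assumption}

\section{Beyond individual convexity conditions}\label{sec:main}

\subsection{Relaxations of strong convexity}

Let $\theta$ be a non-optimal point where $\PR$ is differentiable, and let $\theta_p$ be the nearest optimum, which is unique for almost every $\theta$. The \emph{profile} of $\PR$ at $\theta$ is the tuple $(r,v,a,g)$ of distance, gap, alignment and gradient size:
\[
r=\|\theta-\theta_p\|,\qquad v=\PR(\theta)-\PR^*,\qquad a=\ip{\nabla\PR(\theta)}{\theta-\theta_p},\qquad g=\|\nabla\PR(\theta)\|.
\]
The usual conditions are inequalities between these four numbers:
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
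weak strong convexity (WSC) & $a\ge v+\frac\mu2r^2$ & error bound (EB) & $g\ge\mu r$\\[2pt]
quasar-convexity, aiming~\cite{hinder,liu} & $a\ge\gamma v$, $\gamma\in(0,1]$ & PL & $g^2\ge2\mu v$\\[2pt]
RSI & $a\ge\mu r^2$ & quadratic growth (QG) & $v\ge\frac\mu2r^2$
\end{tabular}
\end{center}
For smooth functions, Karimi et al.~\cite{karimi} order them, up to constants, as
\[
(\mathrm{SC})\to(\mathrm{WSC})\to(\mathrm{RSI})\to(\mathrm{EB})\equiv(\mathrm{PL})\to(\mathrm{QG}),
\]
where SC is strong convexity. Gradient descent converges linearly under all but the last. We consider all monotone conditions between the two ends of this chain. The profiles of $\mu$-strongly convex functions lie in
\[
\SC_\mu:=\{(r,v,a,g):\ r,v>0,\ \ v\ge\tfrac\mu2r^2,\ \ a\ge v+\tfrac\mu2r^2,\ \ g\ge a/r\}.
\]
Say that $(r',v',a',g')$ is \emph{steeper} than $(r,v,a,g)$ if
\[
r'\le r,\qquad v'\ge v,\qquad \frac{a'}{v'}\ge\frac av,\qquad \frac{r'g'}{v'}\ge\frac{rg}{v}.
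\]
A profile becomes steeper when the function is multiplied by a constant larger than one, when the landscape is contracted toward the optimum, or when the gradient becomes larger or better aligned.

\begin{definition}[Relaxation]\label{def:relax}
Let $\mu\ge0$. A set $S\subset(0,\infty)^2\times\R\times[0,\infty)$ is a \emph{$\mu$-relaxation} if
\begin{enumerate}[(R1)]
\item $\SC_\mu\subset S\subset\{v\ge\frac\mu2r^2\}$, and
\item every tuple that is steeper than a tuple in $S$ is in $S$.
\end{enumerate}
A problem \emph{satisfies} $S$ if its profile lies in $S$ at almost every non-optimal $\theta\in\Theta$.
\end{definition}

Each of the six conditions above, intersected with QG, is a relaxation. To check (R2), write it in terms of $a/v$, $rg/v$ and $v/r^2$. For instance, PL reads $(rg/v)^2(v/r^2)\ge2\mu$. Unions and intersections of $\mu$-relaxations are $\mu$-relaxations. The case $\mu=0$ covers relaxations of plain convexity.

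\begin{definition}[Margin]
For $G\ge\max\{1,\mu\}$ and $0<\delta\le G/2$, the \emph{margin} of $S$ is
\[
\omega_S(G,\delta):=\inf\{a\ge0:\ (r,v,a,G)\in S\text{ for some }r\le2\text{ and }\delta\le v\le Gr\}.
\]
\end{definition}

We always take $G$ and $\delta$ in this range. Since $(2\delta/G,\delta,2\delta,G)\in\SC_\mu$, we have $\omega_S(G,\delta)\le2\delta$.

Let $N_S(d,G,\delta)$ be the least number of samples with which some algorithm returns a $\delta$-optimal model, with probability at least $2/3$, on every $G$-Lipschitz problem that satisfies $S$ and has a unique optimum. Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every $\mu$-relaxation $S$. Write $\omega=\omega_S(G,\delta)$.
\begin{enumerate}[(a)]
\item If $\omega_S(G,\delta')>0$ for all $\delta'\in(0,\delta]$, then
\[
N_S(d,G,2\delta)\le\widetilde O\big(d^7G^2/\omega^2\big).
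\]
\item If $d\ge C\log(2G)$, then
\[
N_S(d,CG,\delta)\ge\min\big\{e^{cd},\ cd/\omega^2\big\},
\]
where $cd/0=\infty$. This remains true for problems with the strongly convex loss $\ell(z;\theta)=z+\frac12\|\theta\|^2$ and a $C^\infty$ risk whose profile lies in $S$ at every non-optimal point of $\R^d$.
\end{enumerate}
\end{theorem}

The two bounds differ by a polynomial in $d$ and $G$, and by constant factors in the arguments $G$ and $\delta$. For the conditions listed above, these constant factors change the margin only by a constant. The algorithm in (a) takes only $d$, $G$ and $\omega$ as input, so one method is optimal in this sense for all relaxations.

\subsection{Establishing the upper bound}

The upper bound does not use Definition~\ref{def:relax}. It applies to any Lipschitz function with unbiased evaluations of variance at most one.

\begin{theorem}\label{thm:upper}
Let $0<\omega\le2\delta$. Suppose that a $G$-Lipschitz problem has an optimum $\thetaPO$ such that, for almost every $\theta$, the quantity $\ip{\nabla\PR(\theta)}{\theta-\thetaPO}$ is nonnegative, and is at least $\omega$ if $\PR(\theta)-\PR^*\ge\delta$. Then a $2\delta$-optimal model can be found with probability $1-p$ from
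\[
d^7G^2\omega^{-2}\,\mathrm{polylog}(d,G/\omega,1/p)
\]
samples, using $\mathrm{poly}(d)$ arithmetic operations per sample up to logarithmic factors.
\end{theorem}

\begin{proof}[Proof sketch]
As in~\cite{leevaliant}, we run an ellipsoid method with gradients averaged over a random model $X$. The difficulty is that $\E\ip{\nabla\PR(X)}{X-\thetaPO}$ also contains the correlation between $X$ and $\nabla\PR(X)$, so the averaged gradient may point the wrong way. Shrinking the spread of $X$ removes this term but costs extra powers of $1/\omega$.

We instead give $X$ independent Beta coordinates. The correlation term is then an exact combination of averaged gradients under $d$ neighboring Beta laws. If none of them is much larger than the current one, we have a valid shallow cut. Otherwise we switch to the larger one, which can happen only logarithmically often. See Appendix~\ref{app:upper}.
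\end{proof}

\subsection{Establishing the lower bound}

The next theorem turns any single permitted profile into a hard family of problems.

\begin{theorem}\label{thm:lower}
Let $G\ge\max\{1,\mu\}$ and $d\ge C$. Let $r_0,v_0>0$ and $a_0$ satisfy $r_0\le2$, $\frac\mu2r_0^2\le v_0\le Gr_0$ and $0\le a_0\le4v_0$. There are a random $C^\infty$ function $f:\R^d\to\R$, a random set $T\subset\R^d$ and a deterministic function $\bar f$ with the following properties.
\begin{enumerate}[(i)]
\item $f$ has a unique minimizer, which is in the interior of $\Theta$, and $f$ is $CG$-Lipschitz on $\Theta$.
\item Every profile of $f$ lies in $\SC_\mu$ or is steeper than $(r_0,v_0,a_0,G)$.
\item Each fixed point lies in $T$ with probability at least $1-Ce^{-cd}$. On $T$,
\[
f-\min f>v_0\qquad\text{and}\qquad|f-\bar f|\le a_0+v_0e^{-d}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We start from a convex function whose minimizer lies in a random direction. By concentration of measure, a typical query sees this direction only near the origin, and we flatten the function there. This step is in the spirit of lower bounds for approximately convex optimization~\cite{risteski}.

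Flattening makes the gradient small, which $S$ may forbid. We restore its size by adding ripples that are constant along rays from the minimizer, and therefore do not affect the alignment. The ripples must be steep, yet exponentially close to zero at a typical point. We build them by repeatedly replacing the nearly zero part of a wave with a finer wave in orthogonal coordinates, a scheme reminiscent of Nash's corrugations~\cite{nash}. See Appendices~\ref{app:ripple}--\ref{app:assemble}.
\end{proof}

Theorem~\ref{thm:main} follows from these two results; see Appendix~\ref{app:main}.

\section{When is a local condition sufficient for optimality?}\label{sec:when}

Weak convexity conditions are often used for overparameterized models, whose optima form a nonconvex set~\cite{liu}. Different models then aim at different optima, so there is no single point for a cutting-plane method to track. A positive margin still suffices.

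\begin{theorem}\label{thm:sets}
Let $0<\omega\le2\delta$. Suppose that a $G$-Lipschitz problem, with an arbitrary set of optima, has $a\ge\omega$ at almost every point where $v\ge\delta$. Then a $3\delta$-optimal model can be found with probability at least $2/3$ using $\mathrm{poly}(d,G/\omega)$ samples and arithmetic operations.
\end{theorem}

The proof is in Appendix~\ref{app:sets}. It analyzes a Metropolis walk through a restricted Cheeger constant, following the approach of Zhang et al.~\cite{zhang}. The additional observation is that moving every point toward its nearest optimum compresses volume by a controlled amount, whatever the set of optima.

\begin{corollary}[Dichotomy]
For every $\mu$-relaxation $S$, exactly one of the following holds.
\begin{enumerate}[(i)]
\item All margins of $S$ are positive. For every fixed $G$ and $\delta$, all $G$-Lipschitz problems satisfying $S$ can be solved to accuracy $\delta$ with $\mathrm{poly}(d)$ samples, whatever their sets of optima.
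\item Some margin of $S$ is zero. For some fixed $G$ and $\delta$ and all large $d$, every algorithm needs $e^{cd}$ samples, even on problems with a $C^\infty$ risk and a unique optimum.
\end{enumerate}
\end{corollary}

\begin{proof}
By (R2), a profile in $S$ of a $G$-Lipschitz problem has $\max\{a,0\}\ge\omega_S(G,\delta/3)$ if $v\ge\delta/3$. So (i) follows from Theorem~\ref{thm:sets}, and (ii) is Theorem~\ref{thm:main}(b).
\end{proof}

\paragraph{Reading off the rates.} In each example below, the infimum that defines the margin is reached at $v=\delta$ and $r=\delta/G$. We fix $G$ and $\mu>0$. Rates refer to a unique optimum and hold up to $\mathrm{poly}(d)$ and logarithmic factors, once $d$ exceeds a constant multiple of $\log(1/\delta)$.

\begin{example}
WSC has margin $\delta+\mu\delta^2/(2G^2)$, and quasar-convexity has margin $\gamma\delta$. Both have the rate $\delta^{-2}$ of convex problems.
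\end{example}

\begin{example}
RSI has margin $\mu\delta^2/G^2$, so its rate is $\delta^{-4}$. RSI therefore suffices for optimizing $\PR$, as Zhao~\cite{zhao} expected, but it is strictly more expensive than WSC. More generally, for $k\ge1$ the condition $a\ge\min\{v,r^k\}$ has margin $(\delta/G)^k$. Every exponent $2k\ge2$ thus occurs.
\end{example}

\begin{example}
PL, EB and QG have margin zero and require $e^{cd}$ samples. This is still so if we impose all three together with $a>0$, so that the risk decreases strictly along every segment toward the optimum. If $G\ge4\mu$, then PL and EB hold for every tuple in the definition of the margin. Adding them to any $\mu$-relaxation then leaves its margin unchanged.
\end{example}

\paragraph{The role of mixture dominance.} The hard instances have large negative curvature. Mixture dominance rules this out, and PL then gives the convex rate. For a nonsmooth risk on $\Theta$ we state PL using the slope
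\[
|\nabla\PR|(\theta):=\limsup_{\Theta\ni\theta'\to\theta}\frac{\max\{\PR(\theta)-\PR(\theta'),0\}}{\|\theta-\theta'\|}.
\]

\begin{proposition}\label{prop:mix}
Consider a $G$-Lipschitz problem that satisfies Assumption~\ref{as:mix}. Suppose that $\nabla_\theta\ell$ is $\beta$-Lipschitz in $z$, and that $\ell(z;\cdot)+\frac\nu2\|\cdot\|^2$ is convex for every $z$, where $\nu>0$. Put $\rho=\nu+2\beta\epsilon$. If $|\nabla\PR|^2\ge2\mu(\PR-\PR^*)$ on $\Theta$ with $\mu>0$, then a $\delta$-optimal model can be found with probability $2/3$ from
\[
\widetilde O\big(d^7(G+\rho)^2(1+\rho/\mu)^3\delta^{-2}\big)
\]
samples.
\end{proposition}

The proof, in Appendix~\ref{app:mix}, combines the curvature estimate of~\cite{miller} with the standard inexact proximal point method (see, e.g.,~\cite{davis}). It requires neither a small $\epsilon$ nor a stable optimum.

\section{Conclusion}

We characterized the monotone first-order relaxations of strong convexity under which the performative risk can be optimized.

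First, under sensitivity alone, a relaxation is tractable exactly when it forces a positive alignment between the gradient and the direction of the optimum. For a unique optimum, the sample complexity scales as the inverse square of that alignment. Conditions that are interchangeable for gradient descent thus have very different costs here.

Second, conditions on the size of the gradient help only together with further control of the distribution map, such as mixture dominance.

Three questions remain open.
\begin{enumerate}
\item What is the right power of $d$ in Theorem~\ref{thm:main}? Our bounds give $d$ and $d^7$.
\item Is the rate $\omega^{-2}$ attainable for arbitrary sets of optima? Theorem~\ref{thm:sets} gives only a polynomial.
\item Is there a similar classification for conditions that compare pairs of non-optimal models, such as quasiconvexity, or that bound the gradient from above? Definition~\ref{def:relax} does not cover these.
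\end{enumerate}

\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $f=\PR$. The main step needs no assumption on the landscape.

\begin{lemma}\label{lem:list}
Let $0<\eta\le G/6$. From $\widetilde O(d^7G^2/\eta^2)$ samples one can compute a list of $O(d^2\log(G/\eta))$ absolutely continuous distributions on $\Theta$ such that the following holds with probability $1-p$. For every $x^\circ\in\Theta$, some distribution in the list satisfies $\E\ip{\nabla f(X)}{X-x^\circ}\le3\eta$.
\end{lemma}

\begin{proof}
We maintain an ellipsoid $\{x_0+Ay:\|y\|\le1\}$, initially $\Theta$. To \emph{cut} along a unit vector $w$ is to replace it by the smallest ellipsoid containing its part with $\ip wy\le1/(2d)$. By the shallow-cut formula~\cite[Chapter~3]{gls}, this multiplies the volume by
\[
\Big(1+\frac{3}{4(d^2-1)}\Big)^{(d-1)/2}\Big(1-\frac1{2(d+1)}\Big)\le e^{-1/(8(d+1))}.
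\]

\emph{Feasibility rounds.} If one of the $2d$ points $x_0\pm Ae_i/(4d)$ is outside $\Theta$, a separating hyperplane gives a unit $w$ with $\ip wy\le1/(4d)$ whenever $x_0+Ay\in\Theta$. We cut along $w$. No point of $\Theta$ is removed.

\emph{Sampling rounds.} Otherwise let $h=1/(4d^2)$ and $F(z)=f(x_0+Az)$. By convexity $x_0+A[0,h]^d\subset\Theta$. Also $\|Ae_i\|\le4d$, so $\|\nabla F\|\le4d^{3/2}G$.

For an integer vector $k$ with all $k_i\ge3$, let $\E_k$ denote expectation over $z$ with independent coordinates $z_i/h\sim\mathrm{Beta}(k_i,3)$. Put $g_k=\E_k\nabla F(z)$. Multiplying the $\mathrm{Beta}(j,3)$ density by its argument gives $j/(j+3)$ times the $\mathrm{Beta}(j+1,3)$ density. Hence
\begin{equation}\label{eq:beta}
\E_k\ip{\nabla F(z)}{z-y}=h\sum_{i=1}^d\frac{k_i}{k_i+3}\,(g_{k+e_i})_i-\ip{g_k}{y}.
\end{equation}

Start from $k=(3,\dots,3)$. Compute estimates with $\|\hat g-g_k\|\le\eta$ and $|t_i-(g_{k+e_i})_i|\le\eta$ for all $i$. If $t_i>2\|\hat g\|+4\eta$ for some $i$, replace $k$ by $k+e_i$ and repeat. In that case $\|g_{k+e_i}\|\ge2\|g_k\|+\eta$. So there are at most $J=\lceil\log_2(1+4d^{3/2}G/\eta)\rceil$ replacements; the algorithm aborts if there are more.

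When the loop stops, $(g_{k+e_i})_i\le2\|\hat g\|+5\eta$ for all $i$. Since $dh=1/(4d)$, identity~\eqref{eq:beta} gives
\[
\E_k\ip{\nabla F(z)}{z-y}\le\frac{\|\hat g\|}{2d}-\ip{\hat g}{y}+2\eta\qquad\text{for all }\|y\|\le1 .
\]
We add the law of $X=x_0+Az$ to the list and cut along $\hat g/\|\hat g\|$, or along any direction if $\hat g=0$. Every point $x'=x_0+Ay$ removed by this cut satisfies
\begin{equation}\label{eq:removed}
\E\ip{\nabla f(X)}{X-x'}\le2\eta .
\end{equation}

\emph{Termination.} After $O(d^2\log(G/\eta))$ rounds the volume is less than $(\eta/2G)^d\vol(\Theta)$. For any $x^\circ\in\Theta$, some point $x'$ of $x^\circ+\frac{\eta}{2G}(\Theta-x^\circ)\subset\Theta$ has then been removed, necessarily in a sampling round. Since $\|x'-x^\circ\|\le\eta/G$, the claim follows from~\eqref{eq:removed}.

\emph{Estimation.} Let $\sigma_j(t)=(j-1)/t-2/(1-t)$ be the logarithmic derivative of the $\mathrm{Beta}(j,3)$ density. It has mean zero, and for $j\ge3$,
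\[
\E\sigma_j^2\le(j-1)^2\,\E t^{-2}+4\,\E(1-t)^{-2}\le4(j+1)(j+2).
\]
Let $Y$ be the loss observed at $x_0+Az$, and let $Y'$ be an independent loss observed at the origin. The density vanishes at both endpoints. Integration by parts therefore shows that $-(Y-Y')\sigma_{k_i}(z_i/h)/h$ is unbiased for $(g_k)_i$. Its variance is $O(G^2J^2d^4)$, because $\E[(Y-Y')^2\mid z]\le G^2+2$.

With the median of means, $\widetilde O(d^5G^2/\eta^2)$ samples give all coordinates of $g_k$ to accuracy $\eta/\sqrt d$, and $\widetilde O(d^4G^2/\eta^2)$ samples give each $t_i$. Summing over rounds and taking a union bound over all estimates completes the proof.
\end{proof}

To prove the theorem, apply the lemma with $\eta=\omega/6$ and $x^\circ=\thetaPO$. Some listed distribution has
\[
\omega\,\Pr[f(X)-\PR^*\ge\delta]\le\E\ip{\nabla f(X)}{X-\thetaPO}\le\omega/2 .
\]
Draw $O(\log(2/p))$ points from each listed distribution, estimate their values to accuracy $\eta$, and return the point with the least estimate. Allowing failure probability $p/3$ for each of the three stages, the output has gap at most $\delta+2\eta\le2\delta$ with probability $1-p$. \qed

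\subsection{Steep functions that look flat}\label{app:ripple}

Fix the following $C^\infty$ functions on $\R$.
\begin{itemize}
\item $\zeta:\R\to[0,1]$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$, with $|\zeta'|\le5$.
\item $b:\R\to[0,1]$ equals $1$ on $[-1,1]$ and $0$ outside $(-6,6)$, with $|b'|\le\frac14$.
\item For $0<t\le\frac14$, $\psi_t$ satisfies $\psi_t(s)=s$ on $[-t,t]$ and vanishes outside $(-1,1)$, with $|\psi_t|\le2t$ and $|\psi_t'|\le1$.
\end{itemize}
For $0<c_0\le C_0$, call a pair $(W,\chi)$ of $C^\infty$ functions on a Euclidean space a \emph{$(c_0,C_0)$-ripple} if
\[
|W|\le2,\qquad 0\le\chi\le1,\qquad \|\nabla W\|,\|\nabla\chi\|\le C_0,\qquad \|\nabla W\|\ge c_0\ \text{ wherever }\chi>0 .
\]
The next lemma lets us trade slope in one variable for slope in another.

\begin{lemma}\label{lem:fold}
Let $(W,\chi)$ be a $(c_0,C_0)$-ripple, let $\tau\in[0,1]$ and $t=c_0/(4C_0)$, and define
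\[
E(s,y)=b(s)W(y)-(1-\tau)\chi(y)\psi_t(s).
\]
Then $E=0$ for $|s|\ge6$, and $|E|\le3$, $|\partial_sE|\le1$, $\|\nabla_yE\|\le2C_0$ everywhere. At every point and for every $\lambda\in[0,1]$, at least one of the following holds:
\begin{equation}\label{eq:alt}
\text{(A)}\quad 1+\lambda\,\partial_sE\ge\tfrac12;\qquad\qquad
\text{(B)}\quad 1+\lambda\,\partial_sE\ge\tau\ \text{ and }\ \lambda\|\nabla_yE\|\ge c_0/4 .
\end{equation}
\end{lemma}

\begin{proof}
For $|s|\ge1$ we have $\partial_sE=b'W\in[-\frac12,\frac12]$, so (A) holds. For $|s|<1$ we have $\partial_sE=-(1-\tau)\chi\psi_t'\in[\tau-1,1]$. Then (A) holds if $\chi=0$ or $\lambda\le\frac12$. In the remaining case $\|\nabla_yE\|\ge c_0-2tC_0=c_0/2$, so (B) holds. The other bounds are immediate.
\end{proof}

\begin{lemma}\label{lem:ripple}
Let $n=\lfloor(d-1)/2\rfloor\ge1$. There is a random $(\frac1{30},13)$-ripple $(W,\chi)$ on $\R^{2n}$ such that, for every fixed $w$,
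\[
\Pr\big[\chi(w)=1\text{ and }|W(w)|\le e^{-d}\big]\ge1-Ce^{-cd}.
\]
\end{lemma}

\begin{proof}
On $\R^n$ let
\[
\phi(y)=\frac1n\sum_{i=1}^n\cos(\sqrt n\,y_i),\qquad q(y)=\|\nabla\phi(y)\|=\Big(\frac1n\sum_{i=1}^n\sin^2(\sqrt n\,y_i)\Big)^{1/2}.
\]
Both functions are $1$-Lipschitz, and $(\phi,\zeta\circ q)$ is a $(\frac14,5)$-ripple. Let $E$ be the function of Lemma~\ref{lem:fold} for this ripple with $\tau=0$, so that $t=\frac1{80}$. Then
\begin{equation}\label{eq:replace}
s+E(s,y)=\phi(y)\qquad\text{if }|s|\le\tfrac1{80}\text{ and }q(y)\ge\tfrac12 .
\end{equation}

\emph{Construction.} Split $w=(w^{(0)},w^{(1)})\in\R^n\times\R^n$. For $k=0,\dots,d$ put
\[
h_k=10^{-5k},\qquad y_k=y_k(w)=w^{(k\bmod2)}/h_k+\xi_k,
\]
where the $\xi_k$ are independent and uniform on $[0,2\pi/\sqrt n]^n$. Define nested open sets by $B_0=\{q(y_0)>\frac12\}$ and
\[
B_{k+1}=\Big\{w:\ \dist(w,B_k^c)>\frac{h_k}{400},\ \ |\phi(y_k)|<\frac{10^{-5}}{80},\ \ q(y_{k+1})>\frac12\Big\}.
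\]
Let $\lambda_k:\R^{2n}\to[0,1]$ be a $C^\infty$ function that is supported in $B_k$, equals $1$ where $\dist(w,B_k^c)\ge h_k/400$, and has $\|\nabla\lambda_k\|\le800/h_k$. One is obtained by mollifying a function of $\dist(w,B_k^c)$ that rises linearly between $h_k/1600$ and $3h_k/1600$. Set
\[
W_0=\phi(y_0),\qquad W_{k+1}=W_k+h_{k+1}\,\lambda_k\,E(W_k/h_{k+1},\,y_{k+1}),
\]
and take $W=W_d$ and $\chi=\zeta(q(y_0))$. By induction and~\eqref{eq:replace},
\begin{equation}\label{eq:onB}
W_k=h_k\,\phi(y_k)\quad\text{on }B_k .
\end{equation}

\emph{The pair is a ripple.} We have $|W|\le1+3\sum_{k\ge1}h_k\le2$. Outside $B_k$, $\nabla W_{k+1}=\nabla W_k$. On $B_k$, by~\eqref{eq:onB},
\[
\nabla W_{k+1}=(1+\lambda_k\partial_sE)\,\nabla\phi(y_k)+\lambda_k\nabla_yE+h_{k+1}E\,\nabla\lambda_k .
\]
The first two terms lie in different coordinate blocks, so they are orthogonal. Since $q(y_k)>\frac12$ on $B_k$, \eqref{eq:alt} shows that one of them has norm at least $\frac1{16}$. Their norms are at most $2$ and $10$. The third term has norm at most $3\cdot800\cdot10^{-5}=0.024$. Hence $\frac1{30}\le\|\nabla W_{k+1}\|\le13$ on $B_k$.

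These bounds do not depend on $k$, so by induction $\frac1{30}\le\|\nabla W\|\le13$ on $B_0$. Outside $B_0$ we have $\|\nabla W\|=q(y_0)\le1$, and this exceeds $\frac14$ wherever $\chi>0$.

\emph{Flatness.} Fix $w$. For each $k$, the angles $\sqrt n\,(y_k)_i$ are independent and uniform modulo $2\pi$. So $\E\phi(y_k)=0$ and $\E q(y_k)^2=\frac12$. By Hoeffding's inequality and a union bound, with probability at least $1-Ce^{-cd}$,
\[
|\phi(y_k)|\le10^{-5}/160\quad\text{and}\quad q(y_k)\ge0.6\qquad\text{for all }k\le d .
\]
On this event we claim that $B_k$ contains the ball of radius $h_k/200$ around $w$. For $k=0$ this holds because $q$ is $1$-Lipschitz. Suppose it holds for $k$, and let $\|w'-w\|\le h_{k+1}/200$. Then
\[
\dist(w',B_k^c)>\frac{h_k}{400},\qquad|\phi(y_k(w'))|\le10^{-5}\Big(\frac1{160}+\frac1{200}\Big)<\frac{10^{-5}}{80},\qquad q(y_{k+1}(w'))>\frac12 ,
\]
so $w'\in B_{k+1}$. This proves the claim. In particular $w\in B_d$, which gives $\chi(w)=1$ and $|W(w)|\le h_d\le e^{-d}$.
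\end{proof}

\subsection{A convex template}

Fix $\alpha=10^{-7}$, a unit vector $u$ and $m\in[0,1]$. Write $r=\|x-u\|$ and $v_*=2+m/2$. Define
\begin{align*}
M(x)&=\max\{\ip zx:\ \|z\|\le1,\ \ip zu\le\alpha\},&
P(x)&=\max\{r,\,20r-18\}+\tfrac m2r^2,\\
Q(x)&=\tfrac{20}\alpha M(x)-40+\tfrac m2\|x\|^2,&
\bar Q(x)&=\tfrac{20}\alpha\|x\|-40+\tfrac m2\|x\|^2 .
\end{align*}
The function $M$ is convex and $1$-Lipschitz, and $M(u)=\alpha$. Also $M(x)\le\|x\|$, with equality if $\ip ux\le\alpha\|x\|$. Note that $P(0)=v_*$.

Let $H_0=\max\{P,Q\}$ and $\bar H_0=\max\{v_*,\bar Q\}$. Let $H$ and $\bar H$ be their convolutions with a radial $C^\infty$ probability density supported in the ball of radius $\alpha^2$. The function $\bar H$ does not depend on $u$, and $\bar H\ge v_*$. We call $\{|H-v_*|\le\frac12\}$ the \emph{shell}.

\begin{lemma}\label{lem:template}
The following hold.
\begin{enumerate}[(i)]
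\item $H$ is $C^\infty$ and $m$-strongly convex, with unique minimizer $u$. Moreover $0\le H(u)\le0.01$ and $\|\nabla H(x)\|\le C+m\|x\|$.
\item On the shell, $c\le r\le1.05$ and $\ip{\nabla H(x)}{x-u}\ge16$.
\item Suppose $\ip ux\le\alpha\|x\|/2$. Then either $H(x)=\bar H(x)$, or both values are within $150\alpha$ of $v_*$. If also $\|x\|>3\alpha$, then $H(x)\ge20$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Jensen's inequality $H\ge H_0$. On $\{r\le3\}$ the functions $H_0$, $Q$ and $\bar Q$ are $(21/\alpha)$-Lipschitz, so $H\le H_0+0.01$ on $\{r\le2\}$.

(i) Maxima and convolutions preserve strong convexity and the gradient bound. Since $Q(u)\le-19.5$, we have $H_0=r+\frac m2r^2$ for $r\le\alpha/2$. Near $u$, the function $H$ is therefore radial about $u$. It is also strictly convex there, being a mollified Euclidean norm plus a convex term in dimension $d\ge2$. So $u$ is the unique minimizer.

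(ii) On the shell $20r-18\le H\le3$, so $r\le1.05$. The bound $r\ge c$ follows from $H(x)-H(u)\ge1$ and (i).

Let $x'=x+(u-x)/100$. The convex functions $20r-18+\frac m2r^2$ and $Q$ are at most $-18$ at $u$ and at most $H_0(x)$ at $x$. Hence they are at most $H_0(x)-0.18$ at $x'$. The remaining piece $r+\frac m2r^2$ is at most $1.05+0.56m$ at $x'$. This is also at most $H_0(x)-0.18$, because $H_0(x)\ge1.49+m/2$. Thus $H(x')\le H(x)-0.17$, and convexity gives
\[
\ip{\nabla H(x)}{x-u}\ge100\,(H(x)-H(x'))\ge16 .
\]

(iii) Let $x'$ range over the ball of radius $\alpha^2$ around $x$. If $\|x\|\le3\alpha$, then
\begin{equation}\label{eq:near}
|P(x')-v_*|\le90\alpha\qquad\text{and}\qquad|\bar Q(x')-\bar Q(x)|\le21\alpha .
\end{equation}
Suppose first that $\bar Q(x)\le v_*+120\alpha$. Then $\|x\|\le3\alpha$. By~\eqref{eq:near} and $Q\le\bar Q$, both $H_0(x')$ and $\bar H_0(x')$ are within $150\alpha$ of $v_*$. So are their averages $H(x)$ and $\bar H(x)$.

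Suppose now that $\bar Q(x)>v_*+120\alpha$. Then $\|x\|\ge2.05\alpha$, so $\ip u{x'}\le\alpha\|x\|/2+\alpha^2\le\alpha\|x'\|$ and $Q(x')=\bar Q(x')$. If $\|x\|\le3\alpha$, then~\eqref{eq:near} gives $\bar Q(x')\ge\max\{P(x'),v_*\}$. If $\|x\|>3\alpha$, then $\|x'\|\ge2.9\alpha$ and
\[
\max\{P(x'),v_*\}\le2.5+21\|x'\|+\tfrac m2\|x'\|^2\le\bar Q(x').
\]
In both cases $H_0=\bar H_0=\bar Q$ on the whole ball, so $H(x)=\bar H(x)\ge\bar Q(x)$. Finally, $\bar Q(x)\ge20$ when $\|x\|>3\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:assemble}

Set
\[
R=\frac{r_0}4,\qquad m=\frac{\mu R^2}{v_0}\le1,\qquad\tau=\frac{a_0}{4v_0}\le1,\qquad\Gamma=\frac{Gr_0}{v_0}\ge1,\qquad K=C_1\Gamma,
\]
where $C_1$ is a large absolute constant. Draw a uniformly random orthogonal matrix. Let $u$ be its first row, and let $\Pi:\R^d\to\R^{2n}$ consist of its next $2n$ rows. Independently draw $(W,\chi)$ from Lemma~\ref{lem:ripple}. Let $E$ be the function of Lemma~\ref{lem:fold} for this ripple and this $\tau$, so that $t=1/1560$. Define
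\[
\lambda(x)=\zeta\Big(\frac{\ip u{u-x}}{r}\Big),\qquad w(x)=\frac{\Pi(x-u)}{\ip u{u-x}} .
\]
Both functions are constant along rays from $u$, and $\|\nabla\lambda\|\le5/r$. On the support of $\lambda$ we have $r/4\le\ip u{u-x}\le r$. Since $\Pi u=0$, the Jacobian of $w$ satisfies there
\begin{equation}\label{eq:jac}
\|y\|/r\le\|Dw(x)^\top y\|\le20\|y\|/r\qquad\text{for all }y\in\R^{2n}.
\end{equation}
The lower bound comes from the component of $Dw(x)^\top y$ orthogonal to $u$. Now let
\[
F(x)=H(x)+\frac{\lambda(x)}{12}\,E\big(12(H(x)-v_*),\,Kw(x)\big),\qquad f(\theta)=v_0F(\theta/R),
\]
where the added term is read as zero off the shell and off the support of $\lambda$. This term is $C^\infty$ and at most $\frac14$ in absolute value.

\emph{Profiles.} On the shell, $v:=F(x)-F(u)\in[1,4]$. Off the shell, $F=H$. Hence $u$ is the unique minimizer of $F$, and the profiles off the shell lie in $\SC_m$. On the shell,
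\begin{equation}\label{eq:gradF}
\nabla F=(1+\lambda\,\partial_sE)\nabla H+\frac{\lambda K}{12}Dw^\top\nabla_yE+\frac E{12}\nabla\lambda .
\end{equation}
The last two terms are orthogonal to $x-u$. By Lemma~\ref{lem:template}(ii),
\[
a:=\ip{\nabla F}{x-u}\ge16\,(1+\lambda\,\partial_sE).
\]
In case (A) of~\eqref{eq:alt}, we get $a\ge8\ge v+\frac m2r^2$ and $v\ge1\ge\frac m2r^2$. The profile is then in $\SC_m$.

In case (B), we get $a\ge16\tau\ge4\tau v$. The first and third terms of~\eqref{eq:gradF} have norm at most $C$, independently of $K$. So by~\eqref{eq:jac},
\[
r\|\nabla F\|\ge K/1440-C\ge4\Gamma\ge\Gamma v
\]
once $C_1$ is large enough.

A profile $(r,v,a,g)$ of $F$ corresponds to the profile $(Rr,v_0v,v_0a,v_0g/R)$ of $f$, and this map sends $\SC_m$ to $\SC_\mu$. In case (B),
\[
Rr\le r_0,\qquad v_0v\ge v_0,\qquad\frac av\ge4\tau=\frac{a_0}{v_0},\qquad\frac{rg}v\ge\Gamma=\frac{r_0G}{v_0}.
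\]
This proves (ii).

The minimizer $Ru$ of $f$ has norm at most $\frac12$. From~\eqref{eq:jac} and~\eqref{eq:gradF}, $\|\nabla F(x)\|\le C\Gamma+m\|x\|$ everywhere. So $\|\nabla f\|\le4CG+\mu$ on $\Theta$, which proves (i).

\emph{Typical points.} Call $x$ \emph{typical} if $\ip ux\le\alpha\|x\|/2$ and, in case $\|x\|\le3\alpha$, also $\chi(Kw(x))=1$ and $|W(Kw(x))|\le e^{-d}$. For fixed $x$, the first requirement fails with probability at most $e^{-\alpha^2d/8}$, by the spherical cap bound. Conditionally on $(u,\Pi)$, the second fails with probability at most $Ce^{-cd}$, by Lemma~\ref{lem:ripple}. Let $T$ be the set of $\theta$ for which $\theta/R$ is typical.

Put $\Lambda(s)=s-\psi_t(12(s-v_*))/12$. This function equals $v_*$ when $|s-v_*|\le t/12$, and $t/12\ge150\alpha$. By Lemma~\ref{lem:template}(iii), every typical $x$ satisfies
\[
\Lambda(H(x))=\Lambda(\bar H(x))\qquad\text{and}\qquad H(x)\ge v_*-150\alpha .
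\]
The second fact gives $F(x)-F(u)>1$. If $\|x\|>3\alpha$, then $H(x)\ge20$ and $F(x)=\Lambda(H(x))$. If $\|x\|\le3\alpha$, then $\lambda(x)=\chi(Kw(x))=1$, and with $s=12(H(x)-v_*)$,
\[
|F(x)-\Lambda(H(x))|=\tfrac1{12}\big|b(s)W(Kw(x))+\tau\psi_t(s)\big|\le e^{-d}+\tau .
\]
So (iii) holds with $\bar f(\theta)=v_0\Lambda(\bar H(\theta/R))$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

(a) Almost every profile $(r,v,a,g)$ lies in $S$ and has $r\le2$, $v\le Gr$ and $g\le G$. By (R2), $(r,v,\max\{a,0\},G)\in S$. Hence $\max\{a,0\}\ge\omega_S(G,\min\{v,\delta\})>0$. So $a>0$ almost everywhere, and $a\ge\omega$ where $v\ge\delta$. Theorem~\ref{thm:upper} applies.

(b) Choose $(r_0,v_0,a_0,G)\in S$ with $r_0\le2$, $\delta\le v_0\le Gr_0$ and $0\le a_0\le\omega+\min\{\delta,e^{-d/2}\}$. Then $a_0\le3v_0$, and $v_0\ge\frac\mu2r_0^2$ by (R1). Take $f$, $\bar f$ and $T$ from Theorem~\ref{thm:lower}. By (R1) and (R2), every profile of $f$ lies in $S$. Let
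\[
\ell(z;\theta)=z+\tfrac12\|\theta\|^2,\qquad\D(\theta)=\mathcal N\big(f(\theta)-\tfrac12\|\theta\|^2,\ 1\big).
\]
This is a $CG$-Lipschitz problem with $\PR=f$. A sample is equivalent to $f(\theta)$ plus standard Gaussian noise. Since $v_0\le2G$ and $d\ge C\log(2G)$, we have $|f-\bar f|\le\Delta:=\omega+2e^{-d/2}$ on $T$. Each fixed point lies outside $T$ with probability at most $p:=Ce^{-cd}$.

Suppose an algorithm succeeds with probability $2/3$ using $N$ samples. Let $\mathcal E$ be the event that one of its deployments or its output lies outside $T$. No point of $T$ is $\delta$-optimal, so $\mathcal E$ has probability at least $2/3$.

Let $\tilde f$ equal $f$ on $T$ and $\bar f$ elsewhere. Let $\tilde{\mathbb P}$ and $\bar{\mathbb P}$ be the joint laws of $(f,T)$ and the transcript when the observations have means $\tilde f$ and $\bar f$, respectively. We use three facts.
\begin{itemize}
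\item The runs on $f$ and on $\tilde f$ can be coupled to agree until $\mathcal E$ occurs, so $\tilde{\mathbb P}(\mathcal E)\ge2/3$.
\item Under $\bar{\mathbb P}$ the transcript is independent of $T$, so $\bar{\mathbb P}(\mathcal E)\le(N+1)p$.
\item By the chain rule, $\mathrm{KL}(\tilde{\mathbb P}\,\|\,\bar{\mathbb P})\le N\Delta^2/2$.
\end{itemize}
The data processing inequality now gives
\[
\frac23\log\frac1{(N+1)p}\le\frac{N\Delta^2}2+\log2 .
\]
So either $N+1\ge p^{-1/2}$, or $N\ge cd/\Delta^2$. Since $\Delta\le2\max\{\omega,2e^{-d/2}\}$, this yields $N\ge\min\{e^{cd},cd/\omega^2\}$ after decreasing $c$. \qed

\section{Proofs for Section~\ref{sec:when}}

\subsection{Proof of Theorem~\ref{thm:sets}}\label{app:sets}

Write $f=\PR$, and let $\Omega=\{x\in\Theta:f(x)-\PR^*>2\delta\}$. Put
\[
\lambda=\frac{4d}\omega,\qquad h=\frac1{\lambda G}\le\frac1{4d},\qquad s=\frac h{16\sqrt d}.
\]
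Let $\pi$ be the probability measure on $\Theta$ with density proportional to $e^{-\lambda f}$.

\emph{Expansion.} Choose a nearest optimum $x_p$ as a Borel function of $x$, and let $\Psi_t(x)=x+t(x_p-x)\in\Theta$. Nearest-point maps are monotone: $\ip{x_p-y_p}{x-y}\ge0$. Hence
\[
\|\Psi_t(x)-\Psi_t(y)\|\ge(1-t)\|x-y\| .
\]
For $t<1$ it follows that $\Psi_t$ is injective, that $\vol(\Psi_tU)\ge(1-t)^d\vol(U)$ for Borel sets $U$, and that preimages of null sets are null.

For $x\in\Omega$ and $t\le s$, the point $\Psi_t(x)$ has gap at least $2\delta-2Gs\ge\delta$, and $x_p$ is a nearest optimum to it. By Fubini's theorem, for almost every $x\in\Omega$ the hypothesis applies at $\Psi_t(x)$ for almost every $t\le s$. It gives $\frac{d}{dt}f(\Psi_t(x))\le-\omega$, so $f(\Psi_s(x))\le f(x)-s\omega$. Therefore
\begin{equation}\label{eq:expand}
\pi(\Psi_sU)\ge e^{\lambda s\omega}(1-s)^d\,\pi(U)\ge(1+2ds)\,\pi(U)\qquad\text{for all Borel }U\subset\Omega .
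\end{equation}

\emph{Conductance.} This step is the standard overlap argument~\cite{lovasz}. Let $P$ be the Metropolis kernel for $\pi$ whose proposals are uniform in the ball of radius $h$. A proposal inside $\Theta$ is accepted with probability at least $1/e$.

A one-dimensional marginal of the uniform law on the unit ball has density at most $\sqrt d$. A proposal $x+hz$ lies in $\Theta$ whenever $\ip xz\le-h\|x\|/2$, which has probability at least $\frac14$. Since $\|\Psi_s(x)-x\|\le h/(8\sqrt d)$, at most $\frac18$ of the proposal ball at $x$ lies outside the proposal ball at $\Psi_s(x)$. Consequently, for every Borel set $U$,
\[
P(x,U^c)+P(\Psi_s(x),U)\ge\frac1{8e}\ge\frac1{24}.
\]
Fix $U\subset\Omega$. Let
\[
\Phi=\int_UP(x,U^c)\,d\pi=\int_{U^c}P(x,U)\,d\pi,\qquad U_1=\{x\in U:P(x,U^c)<\tfrac1{48}\}.
\]
Then $\pi(U\setminus U_1)\le48\Phi$ and $\pi(\Psi_sU_1\setminus U)\le48\Phi$. By~\eqref{eq:expand} and $2ds\le1$,
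\[
48\Phi\ge(1+2ds)\,\pi(U_1)-\pi(U)\ge2ds\,\pi(U)-96\Phi .
\]
So $\Phi\ge\varphi\,\pi(U)$ with $\varphi=ds/72$.

\emph{Hitting time.} We use Cheeger's inequality for killed chains~\cite{lawler}. It states that if $P$ is reversible for $\pi$ and $\int_UP(x,U^c)\,d\pi\ge\varphi\,\pi(U)$ for all $U\subset\Omega$, then $\ip{g}{(I-P)g}_\pi\ge\frac{\varphi^2}2\|g\|_\pi^2$ for all $g\in L^2(\pi)$ vanishing outside $\Omega$. Hence the lazy kernel $(I+P)/2$, restricted to $\Omega$, has norm at most $1-\varphi^2/4$.

Start the lazy chain from the uniform law on $\Theta$, whose density with respect to $\pi$ is at most $e^{2\lambda G}$. It stays in $\Omega$ for $n$ steps with probability at most $e^{2\lambda G-n\varphi^2/4}$. This is below $0.05$ for $n=\lceil4(2\lambda G+3)/\varphi^2\rceil$, which is $O(d^2G^3/\omega^3)$.

\emph{Noise.} At each step, estimate the current and proposed values afresh to accuracy $\eta=1/(40\lambda n)$, each with failure probability $1/(40n)$. This takes $\widetilde O(\eta^{-2})$ samples per step. Accurate estimates change the acceptance probability by at most $2\lambda\eta=1/(20n)$. So the noisy and exact chains can be coupled such that, with probability at least $0.9$, all estimates are accurate and the chains agree.

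Return the visited point with the least estimate. With probability at least $0.85$, its gap is at most $2\delta+2\eta\le3\delta$. The total cost is $\mathrm{poly}(d,G/\omega)$. \qed

\subsection{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

The map $z\mapsto\ell(z;\theta')-\ell(z;\theta)$ is $\beta\|\theta'-\theta\|$-Lipschitz. By Assumption~\ref{as:sens},
\[
\PR(\theta')\ge\DPR(\theta',\theta)+\DPR(\theta,\theta')-\PR(\theta)-\beta\epsilon\|\theta'-\theta\|^2 .
\]
Fix an interior point $\theta$. As functions of $\theta'$, both $\DPR(\theta',\theta)$ and $\DPR(\theta,\theta')+\frac\nu2\|\theta'\|^2$ are convex. Their subgradient inequalities at $\theta$ give a vector $\xi$ with
\[
\PR(\theta')\ge\PR(\theta)+\ip\xi{\theta'-\theta}-\tfrac\rho2\|\theta'-\theta\|^2\qquad\text{for all }\theta'\in\Theta .
\]
Hence $\PR+\frac\rho2\|\cdot\|^2$ is convex.

Write $v=\PR-\PR^*$ and $\kappa=\rho/\mu$. For $x\in\Theta$, the function $F_x=\PR+\rho\|\cdot-x\|^2$ is $\rho$-strongly convex and $(G+4\rho)$-Lipschitz. Let $x^+$ be its minimizer, and put $q=\rho\|x^+-x\|^2$ and $e=F_x(x^+)-\PR^*=v(x^+)+q$.

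Optimality of $x^+$ gives $|\nabla\PR|(x^+)\le2\rho\|x^+-x\|$. The PL inequality then gives $v(x^+)\le2\kappa q$, so $e\le(2\kappa+1)q$. By strong convexity,
\[
v(x)\ge e+\frac q2\ge\Big(1+\frac1{4\kappa+2}\Big)e .
\]
Any $\eta$-optimal point $x'$ of $F_x$ therefore satisfies
\[
v(x')\le e+\eta\le\Big(1-\frac1{4\kappa+3}\Big)v(x)+\eta .
\]
With $\eta=\delta/(8\kappa+6)$, a total of $\lceil(4\kappa+3)\log(4G/\delta)\rceil$ such steps reach $v\le\delta$.

Each $F_x$ is convex, so its profiles satisfy $a\ge v$. Its values are observed with the same noise as those of $\PR$. Theorem~\ref{thm:upper}, with accuracy and margin both equal to $\eta/2$, finds each $x'$ from $\widetilde O(d^7(G+\rho)^2/\eta^2)$ samples. A union bound over the steps completes the proof. \qed

\end{document}
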